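# Synchronization and reliability of Hodgkin–Huxley neuron ensembles under strong, spatially correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of $N$ Hodgkin–Huxley (HH) neurons with sigmoid couplings and bounded inputs are studied under spatially correlated white current noise of total strength $\beta$. Let $A$ bound the external plus synaptic drive of each neuron. We prove that there is a constant $\beta_*$, independent of $N$ and of the wiring, such that the ensemble is reliable whenever $\beta\ge\beta_*(1+A)$: with probability one, all initial states converge exponentially to a single response. If the neurons share their input and their total synaptic weight, purely common noise of this strength synchronizes them completely. For such ensembles with an independent noise component $\beta_I$, the synchronization ratio $S$ is shown to obey $1-S\asymp\beta_I/\beta$ at long times, provided that $\beta_I$ exceeds a constant times $A+\log\beta$. This differs from the quadratic law of the weak-noise dynamical mean-field approximation. The proofs use the original HH rate functions without approximation. The threshold $\beta_*$ that they supply lies far above physiological noise levels.

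## I. INTRODUCTION

A neuron stimulated repeatedly by the same fluctuating current can reproduce its response with high precision [1]. Equivalently, identical neurons that receive a common noise can synchronize without any coupling. For the Hodgkin–Huxley (HH) model [2], Pakdaman and Tanabe [3] found numerically that white noise makes all initial states collapse onto one random trajectory. Noise-induced synchronization has also been simulated in related models [4]. To our knowledge, it has not been proved for the HH equations, even for one neuron and arbitrarily strong noise.

Analytical work has followed two main routes: (i) reduction to phase oscillators and (ii) contraction estimates for diffusions. The first explains synchronization of uncoupled oscillators by weak noise [5], and shows that coupling may destroy reliability [6]. On the second route, Flandoli, Gess and Scheutzow [7] derive synchronization from local stability and controllability hypotheses. Monmarché [8] proves contraction at large noise for elliptic diffusions whose drift is one-sided Lipschitz and contracts outside a compact set. Koo, Lee and Shim [9] characterize contraction under common noise by differential inequalities for a Finsler metric, and treat a double-well example.

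For neuron models, rigorous results include synchronization of HH networks by strong electrical coupling [10], ergodicity of a single noisy HH neuron [11], and finite-time mean-field limits [12]. Long-time estimates on probability laws are known for the Morris–Lecar and FitzHugh–Nagumo models [13,14]. These results do not show that noise contracts HH trajectories. The HH noise enters only one of four equations, and the hypotheses of Ref. [8] fail. Moreover, the sensitivity of the ionic current to the gates grows with the potential, so stronger noise also strengthens the amplification of perturbations.

Hasegawa [15] studied coupled HH ensembles subject to a common noise $\beta_C$ and independent noises $\beta_I$ by a Gaussian closure, the dynamical mean-field approximation (DMA). He concluded that the former promotes synchrony and the latter opposes it. For uncoupled neurons and weak noise, his synchronization ratio is
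$$
S=1-q^2,\qquad q=\beta_I/\beta,\qquad \beta^2=\beta_C^2+\beta_I^2 .
$$

The present paper has two aims, both concerning the exact equations of that ensemble. The first is to prove reliability, and synchronization by common noise, when $\beta\ge\beta_*(1+A)$, where $A$ bounds the drive of each neuron (Theorem 1). Reliability holds for any size, wiring and signs of the synapses. Synchronization requires in addition equal inputs and equal total weights. The second aim is to determine how much synchrony the independent noises remove from such an ensemble. We show that $1-S$ is of order $q$, rather than $q^2$, as long as $\beta_I\ge C_*(A+\log\beta)$ (Theorem 2). Both are strong-noise theorems, and we make no claim at physiological noise levels.

In Sec. II, contraction of a general ensemble is reduced to inequalities for one neuron. These inequalities are solved for the HH model in Sec. III, which is the main step. The theorems are stated and derived in Sec. IV, with two longer arguments placed in the Appendices. Section V discusses the results.

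## II. CONTRACTION FOR A GENERAL NEURON ENSEMBLE

### A. Equations of motion

The state $u_i$ of neuron $i$ consists of a potential $v_i\in\mathbb R$ and finitely many gate variables $x_i\in[0,1]$. With unit capacitance, the ensemble obeys
$$
dv_i=[F(u_i)+I_i]\,dt+\beta\,dW_i,\qquad I_i=K^{(e)}_i(t)+\sum_j w_{ij}G(v_j), \tag{1}
$$
$$
\frac{dx_i}{dt}=f_x(u_i)=a_x(v_i)(1-x_i)-b_x(v_i)x_i . \tag{2}
$$
The rates $a_x,b_x$ are smooth and positive, and $G(v)=1/[1+e^{-(v-\theta)/\epsilon}]$. The ionic current is $F=-gv+J$, where $g$ and $J$ are smooth functions of the gates and $0<g_L\le g\le g_M$. The noise is
$$
\beta W_i=\beta_CB_0+\beta_IB_i, \tag{3}
$$
where $B_0,\dots,B_N$ are independent standard Brownian motions for a filtration $(\mathcal F_t)$. Averages are written $\langle\cdot\rangle$. The inputs may be any progressively measurable processes such that
$$
|K^{(e)}_i(t)|+\sum_j|w_{ij}|\le A\qquad\text{for all } i,t. \tag{4}
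$$
We call the ensemble *homogeneous* if $K^{(e)}_i$ and $\sum_jw_{ij}$ do not depend on $i$. The model of Ref. [15] is the homogeneous case $w_{ij}=w/(N-1)$ for $j\ne i$, with $\beta_0=\beta$ and $\beta_1=\beta_C$.

With $\Gamma(t,s)=\exp(-\int_s^tg\,dr)$ evaluated along neuron $i$, Eq. (1) gives
$$
v_i(t)=\Gamma(t,s)v_i(s)+\int_s^t\Gamma(t,r)\,[(J+I_i)\,dr+\beta\,dW_i(r)]. \tag{5}
$$
The last integral is defined path by path through integration by parts. For any continuous $f$,
$$
\Big|\int_s^t\Gamma(t,r)\,df(r)\Big|\le2\sup_{s\le r\le t}|f(r)-f(s)|. \tag{6}
$$
Solutions therefore exist for all times and all continuous noise paths. Since $v_i-\beta W_i$ and the gates solve ordinary differential equations, solutions depend differentiably on initial states and parameters. For $\beta\ge\max(1,A)$, Itô's formula yields
$$
\langle v_i(t)^2\rangle\le e^{-g_Lt}\langle v_i(0)^2\rangle+C\beta^2. \tag{7}
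$$

We fix a rate $0<\lambda<g_L$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the neuron model, $G$ and $\lambda$.

### B. Contracting weights

For one neuron receiving a current $I$, put
$$
\mathcal L=\frac{\beta^2}{2}\partial_v^2+(F+I)\partial_v+\sum_xf_x\partial_x,\qquad r_x=a_x+b_x,\qquad s_x=|a_x'|(1-x)+|b_x'|x .
$$
Let $0<\eta\le1\le\Lambda$. We call positive $C^2$ functions $P_v(u)$ and $P_x(u)$ *contracting weights* if $1\le P_v\le\Lambda$ and, for all states and all $|I|\le\eta\beta$,
$$
\mathcal LP_v-(g-\lambda)P_v+\sum_xs_xP_x+\Lambda\eta\beta\,G'(v)\le0, \tag{8}
$$
$$
\mathcal LP_x-(r_x-\lambda)P_x+|\partial_xF|\,P_v\le0\qquad\text{for every gate } x. \tag{9}
$$
This is a weighted-norm criterion of the kind used in Refs. [8,9]. The term in $G'$ will absorb the couplings.

Consider the variational equations
$$
d\,\delta v_j=\Big[-g\,\delta v_j+\sum_x\partial_xF\,\delta x_j+\sum_lw_{jl}G'(v_l)\,\delta v_l+\delta K_j\Big]dt+\sigma\,dW_j^\perp,
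$$
$$
\frac{d\,\delta x_j}{dt}=-r_x\,\delta x_j+\partial_vf_x\,\delta v_j . \tag{10}
$$
Here $\sigma\ge0$ is a constant, and $W_j^\perp$ is a standard Brownian motion having zero covariation with $W_j$. Define
$$
D_j=(\delta v_j^2+\sigma^2)^{1/2},\qquad \mathcal N_j=P_v(u_j)D_j+\sum_xP_x(u_j)|\delta x_j| .
$$

**Lemma 1.** *Suppose that contracting weights exist, $\beta\ge1$ and $A\le\eta\beta/2$. The standard Brownian motions $W_j$ may be correlated in any way.*

*(a) If $\sigma=0$, then*
$$
\langle\mathcal N_i(t)\rangle\le2e^{-\lambda t}\max_j\langle\mathcal N_j(0)\rangle+2\Lambda\int_0^te^{-\lambda(t-s)}\max_j\langle|\delta K_j(s)|\rangle\,ds .
$$

*(b) If $\delta K=0$ and the initial data are deterministic with all $|v_j(0)|\le\beta$, then*
$$
\big\langle(1+|v_i(t)|/\beta)\,|\delta v_i(t)|\big\rangle\le C\big[e^{-\lambda t/2}\max_j\mathcal N_j(0)+\sigma\big],
$$
*where $C$ may also depend on $\eta$ and $\Lambda$.*

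*Proof.* The drift of $D_j$ is at most
$$
-gD_j+\sum_x|\partial_xF||\delta x_j|+\sum_l|w_{jl}|G'(v_l)D_l+|\delta K_j|+(g_M+1)\sigma,
$$
and that of $|\delta x_j|$ is at most $-r_x|\delta x_j|+s_xD_j$. Neither process has covariation with $v_j$. By Eqs. (8) and (9), the drift of $\mathcal N_j$ is at most
$$
-\lambda\mathcal N_j-\Lambda\eta\beta\,G'(v_j)D_j+\Lambda\sum_l|w_{jl}|G'(v_l)D_l+\Lambda|\delta K_j|+C\sigma. \tag{11}
$$
Fix $i$, and let $(\pi_j)$ be row $i$ of the matrix $\sum_{n\ge0}(|w|/\eta\beta)^n$, where $|w|=(|w_{jl}|)$. Then
$$
\pi_i\ge1,\qquad\sum_j\pi_j\le2,\qquad\sum_j\pi_j|w_{jl}|\le\eta\beta\,\pi_l .
$$
In the drift of $\mathcal N=\sum_j\pi_j\mathcal N_j$, the terms in $G'$ therefore have a nonpositive sum. Localization and Fatou's lemma give (a).

For (b), let $\Omega=[1+(\eta_1v_i/\beta)^2]^{1/2}$ with $\eta_1\le\eta/2$. We have $v_i\Omega'\ge0$, $|\Omega'|\le\eta_1/\beta$ and $\Omega''\le(\eta_1/\beta)^2$. Hence the drift of $\Omega$ is at most $\lambda\Omega/2$ for a small fixed $\eta_1$.

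In $d(\Omega\mathcal N_j)$, the covariation of $\Omega$ with the weights has exactly the effect of adding the current $\beta^2c_{ij}\Omega'/\Omega$ to $I_j$, where $d[W_i,W_j]=c_{ij}dt$. This current is at most $\eta\beta/2$ in size, so Eq. (11) still applies. The covariation of $\Omega$ with $D_j$ contributes at most $\Lambda\sigma$. Thus the drift of $\Omega\mathcal N$ is at most $-\lambda\Omega\mathcal N/2+C\sigma\Omega$. Since $\langle\Omega\rangle\le C$ by Eq. (7), (b) follows. ∎

## III. CONTRACTING WEIGHTS FOR THE HH NEURON

### A. Equations of motion

The HH neuron has gates $m,h,n$ and
$$
F=-g_{\rm Na}m^3h(v-v_{\rm Na})-g_{\rm K}n^4(v-v_{\rm K})-g_L(v-v_L),
$$
$$
a_m=\frac{0.1(v+40)}{1-e^{-(v+40)/10}},\qquad a_n=\frac{0.01(v+55)}{1-e^{-(v+55)/10}},\qquad a_h=0.07e^{-(v+65)/20},
$$
$$
b_m=4e^{-(v+65)/18},\qquad b_n=0.125e^{-(v+65)/80},\qquad b_h=\frac1{1+e^{-(v+35)/10}} .
$$
We allow any positive conductances and any reversal potentials, which includes the classical values. For $x=m,n$ we have $|b_x'|\le b_x$ and
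$$
\begin{aligned}
&c(1+v)\le a_x\le C(1+v),\quad|a_x'|\le C,\quad b_x\le Ce^{-v/80}&&(v\ge0),\\
&a_x+|a_x'|\le Ce^{-|v|/80},\quad b_x\ge ce^{|v|/80}&&(v\le0).
\end{aligned}\tag{12}
$$
For the gate $h$,
$$
a_h'=-a_h/20,\qquad0<b_h<1,\qquad|b_h-\mathbf 1_{v>0}|+|b_h'|\le Ce^{-|v|/10}. \tag{13}
$$

**Proposition 1.** *For each $0<\lambda<g_L$ there are $\eta$ and $\Lambda$ such that the HH neuron has contracting weights for all sufficiently large $\beta$. They satisfy*
$$
\beta^{-1/2}\le P_x\le C(|v|+\log\beta)\qquad(x=m,h,n). \tag{14}
$$

The following picture motivates the construction but is not used in the proof. Under strong noise, $v$ is typically of order $\beta$. While $v$ is large and positive, $m$ and $n$ are near 1 and $h$ decays at unit rate. A dip to about $-40\log\beta$ resets $h$ to 1. A dip that resets $h$ only partly, and is followed by a long positive excursion, has probability of order $1/\beta$. It multiplies a perturbation by a factor of order $\beta$. The mean effect of such dips does not vanish as $\beta\to\infty$, so it has to be cancelled exactly. We do this with a series of Bessel functions.

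### B. Construction

Write
$$
k=g_{\rm Na},\quad y=1-h,\quad\phi=e^{ky},\quad\omega=g_L-\lambda,
$$
$$
\ell=\beta^{2/3},\quad\kappa=\beta^{1/6},\quad\nu=\kappa/\ell=\beta^{-1/2}.
$$
On functions of $(v,y)$,
$$
\mathcal L=\mathcal L_0+(F+I)\partial_v+b_hh\,\partial_y,\qquad\mathcal L_0=\frac{\beta^2}2\partial_v^2-a_hy\,\partial_y .
$$
With $\mathrm K_0$ and $\mathrm K_1$ the modified Bessel functions, define
$$
\chi(v)=40\,\mathrm K_0(z),\qquad z=\frac{40\sqrt{2a_h(v)}}{\beta}=e^{-(v+L)/40},
$$
so that $L=40\log\beta+O(1)$. Bessel's equation gives $(\beta^2/2)\chi''=a_h\chi$. The derivative $\chi'=z\mathrm K_1(z)$ increases from 0 to 1 as $v$ increases. The standard asymptotics at $z=0$ and $z=\infty$ give
$$
|\chi-(v+L)_+|\le C,\qquad\chi''+|\chi'-\mathbf 1_{v>-L}|\le Ce^{-|v+L|/40}. \tag{15}
$$

For integers $r\ge1$ put $\chi_r(v)=\chi(v-20\log r)$. Since $a_h$ is a pure exponential, $(\beta^2/2)\chi_r''=r\,a_h\chi_r$. Therefore
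$$
\mathcal U=v+\sum_{r\ge1}\frac{(ky)^r}{r!}\chi_r(v)
$$
solves $\mathcal L_0\,\mathcal U=0$. Its derivatives $P=\partial_v\mathcal U$ and $Q=\partial_y\mathcal U$ obey the exact relations
$$
\mathcal L_0P+|a_h'|\,yQ=0,\qquad\mathcal L_0Q-a_hQ=0. \tag{16}
$$
Both $\chi_r$ and $\chi_r'$ decrease with $r$, and $\chi_1'\le1$. Comparing the series term by term gives
$$
1\le P\le\phi,\qquad0\le\partial_yP=\partial_vQ\le kP,\qquad0\le\partial_yQ\le kQ. \tag{17}
$$
The shift by $20\log r$ changes the bounds (15) by at most a power of $r$, which the factorial absorbs. Hence
$$
0\le\partial_vP\le Ce^{-|v+L|/40},\qquad0<Q\le C(v_++L), \tag{18}
$$
$$
Q=k\phi v+O(L),\qquad\partial_vQ=k\phi+O(e^{-v/40})\qquad(v\ge0). \tag{19}
$$

We also need two cutoffs. Let $H$ be a fixed smooth convex function with $H=0$ on $(-\infty,0]$ and $H'=1$ on $[1,\infty)$. Let $\xi=\xi_0(v/\ell)$, where the fixed smooth function $\xi_0$ increases from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$. Because $\beta^2/\ell^2=\ell$,
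$$
\mathcal L[(1-x)\xi]\le C\ell\qquad(x=m,n;\ 0\le v\le\ell). \tag{20}
$$

The weights are
$$
\begin{aligned}
P_m=P_n&=R:=\nu+C_1\big[1-e^{-H(v+\kappa)/\ell}\big],\\
P_h&=Q+Q_1+C_2(1-m)\xi+\nu,&Q_1&=\alpha\beta\,(1-e^{-\chi/\beta}),\\
P_v&=P+\alpha y\chi'+(1+C_1)\nu Z+\psi(v),&Z&=y+\sum_{x=m,n}[x+2(1-x)\xi].
\end{aligned}\tag{21}
$$
The function $\psi\ge0$ is given in Eq. (26) below. We choose $C_1$ and $C_2$ large, then $\alpha\le1$ small, then $\eta$ small, and finally $\beta$ large. No constant $C$ below depends on $\alpha$, $\eta$ or $\beta$. We shall find $\psi\le C(\eta+\beta^{-1/6})$, so these choices ensure
$$
1\le P_v\le\phi+2\alpha\le\Lambda:=e^k+2 .
$$
Equation (14) follows from Eqs. (15) and (18), since $0\le Q_1\le\alpha\chi$.

### C. Proof of Proposition 1

**The gates $m$ and $n$**

Here $|\partial_xF|P_v\le C_0(1+|v|)$, with $C_0$ independent of $C_1$.

For $v\le1-\kappa$, we have $r_xR\ge c\nu e^{|v|/80}$. This dominates the other terms of Eq. (9), which are $O(\beta^2+|v|)$.

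For $v\ge1-\kappa$, put $E=e^{-H(v+\kappa)/\ell}$. Then $R'=C_1E/\ell$, $(\beta^2/2)R''=-C_1\ell E/2$ and $F+I\le2\beta$. The left side of Eq. (9) is at most
$$
-\tfrac14C_1\ell E-C_1r_x(1-E)+\lambda(C_1+1)+C_0(1+|v|).
$$
If $v\le\ell$, then $E\ge e^{-2}$ and $|v|\le\ell$. If $v\ge\ell$, then $1-E\ge1/2$ and $r_x\ge c(1+v)$. In both cases the expression is negative when $C_1$, and then $\beta$, are large.

**The gate $h$**

We have $0\le Q_1'\le\alpha$. The inequality $se^{-s}\le1-e^{-s}$ gives
$$
\frac{\beta^2}2Q_1''-a_hQ_1\le-\frac{\alpha\beta}2e^{-\chi/\beta}\chi'^2 .
$$
By Eqs. (16) and (17), the left side of Eq. (9) is at most
$$
-\frac{\alpha\beta}2e^{-\chi/\beta}\chi'^2-\nu a_h+\Theta, \tag{22}
$$
where
$$
\begin{aligned}
\Theta={}&(F+I)\,\partial_v(Q+Q_1)+(kb_hh-b_h+\lambda)Q+\lambda(Q_1+C_2+1)\\
&+C_2\,\mathcal L[(1-m)\xi]+k|v-v_{\rm Na}|P_v .
\end{aligned}
$$
On $-L\le v\le\beta$, the first term of Eq. (22) is at most $-c\alpha\beta$. On $v\le-L$, the second is at most $-c\beta^{3/2}e^{|v+L|/20}$.

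For $v\le\ell$, Eqs. (17), (18) and (20) give $\Theta\le C(\ell+|v|+\eta\beta)$. Thus Eq. (22) is negative there when $\eta/\alpha$ is small and $\beta$ is large.

For $v\ge\ell$, we use Eqs. (12), (13), (19) and $P_v\le\phi+2\alpha$. The leading parts of $-b_hQ$ and $k|v-v_{\rm Na}|P_v$ cancel, leaving
$$
\Theta\le k\phi v\,(kh-g+\lambda)+(2k+\lambda)\alpha v-cC_2v(1-m)+C(L+\eta\beta).
$$
Since $g\ge g_L+km^3h$, we have $kh-g+\lambda\le-\omega+3k(1-m)$. Choose $cC_2\ge3k^2e^k$ and $(2k+\lambda)\alpha\le k\omega/2$. Then
$$
\Theta\le-\tfrac12k\omega v+C(L+\eta\beta).
$$
This is negative for $v\ge\beta$. For $\ell\le v\le\beta$, it is absorbed by the first term of Eq. (22). Equation (9) is proved.

**The potential**

Put $\widehat P=P_v-\psi$ and $P_1=P+\alpha y\chi'$. We divide
$$
\mathcal L\widehat P-(g-\lambda)\widehat P+\sum_xs_xP_x \tag{23}
$$
into four groups, using $s_h=|a_h'|y+|b_h'|h$.

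(i) We have $\mathcal L_0(y\chi')=-|a_h'|y\chi$ and $Q_1\le\alpha\chi$. With Eq. (16), this gives
$$
\mathcal L_0P_1+|a_h'|y\,(Q+Q_1)\le0 .
$$

(ii) By Eqs. (13), (15) and (18),
$$
(F+I)\partial_vP_1+|b_h'|h\,(Q+Q_1)\le C\eta\beta e^{-|v+L|/40}+C\kappa e^{-|v|/\ell}.
$$

(iii) By Eq. (17),
$$
b_hh\,\partial_yP_1-(g-\lambda)\widehat P\le(kb_hh-g+\lambda)P+\alpha\le-\omega+\alpha+Cb_h(1-m).
$$

(iv) The remaining terms, together with the last term of (iii), satisfy
$$
(1+C_1)\nu\,\mathcal LZ+s_h[C_2(1-m)\xi+\nu]+(s_m+s_n)R+Cb_h(1-m)\le C\nu+C\kappa e^{-|v|/\ell}. \tag{24}
$$

We check Eq. (24) in three ranges.

- For $v\le0$, we have $\xi=0$, $R\le(1+C_1)\nu$ and $\mathcal LZ\le C-a_hy-b_mm-b_nn$. Also $s_h\le a_hy+C$, and $s_x\le b_xx+C$ for $x=m,n$. The unbounded terms cancel, and $b_h\le Ce^{-|v|/10}$.
- For $0\le v\le\ell$, Eqs. (12) and (20) give $\nu\mathcal LZ\le C\kappa$. The other terms are bounded.
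- For $v\ge\ell$, we have $Z=y+4-m-n$, so $\nu\mathcal LZ\le C\nu-c\kappa(2-m-n)$. The other terms are at most $C(2-m-n)+Ce^{-v/80}$, and $\kappa$ is large.

Adding the groups, we find that expression (23) plus $\Lambda\eta\beta G'$ is at most $-\omega+\alpha+C\nu+\mathcal E(v)$, where, for a suitable constant $C_3$,
$$
\mathcal E(v)=C_3\big[\kappa e^{-|v|/\ell}+\eta\beta e^{-|v+L|/40}+\eta\beta G'(v)\big].
$$
This error is large pointwise, but its mass on the scale $\beta$ is small:
$$
\mathcal M:=\frac1\beta\int(1+|s|/\beta)\,\mathcal E(s)\,ds\le C(\beta^{-1/6}+\eta). \tag{25}
$$
As in Ref. [8], we remove such an error with a bounded corrector. Define
$$
\psi(v)=\frac1\beta\int e^{-|v-s|/\beta}\,\mathcal E(s)\,ds . \tag{26}
$$
Then $(\beta^2/2)\psi''=\psi/2-\mathcal E$, $|\psi'|\le\psi/\beta$ and $(1+|v|/\beta)\psi\le2\mathcal M$. Since $|F+I|\le C(\beta+|v|)$,
$$
\mathcal L\psi-(g-\lambda)\psi\le-\mathcal E+C\mathcal M .
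$$
The left side of Eq. (8) is therefore at most $-\omega+\alpha+C(\nu+\mathcal M)$. It is negative for $\alpha\le\omega/2$, small $\eta$ and large $\beta$. ∎

## IV. RESULTS FOR HH NEURON ENSEMBLES

### A. Reliability and synchronization

**Theorem 1.** *Let $0<\lambda<g_L$. There are constants $\beta_*$ and $C$, depending only on $\lambda$, $G$ and the HH parameters, such that the following hold for every HH ensemble (1)–(4) with $N\ge1$ and*
$$
\beta\ge\beta_*(1+A). \tag{27}
$$

*(a) Let $u$ and $\tilde u$ have the same noise and couplings, inputs obeying Eq. (4), and deterministic initial states with potentials bounded by $M$. Then, for every $i$ and $t$,*
$$
\begin{aligned}
\Big\langle|v_i-\tilde v_i|+\beta^{-1/2}\sum_x|x_i-\tilde x_i|\Big\rangle(t)\le{}&Ce^{-\lambda t}\max_j\Big[|v_j-\tilde v_j|+(M+\log\beta)\sum_x|x_j-\tilde x_j|\Big](0)\\
&+C\int_0^te^{-\lambda(t-s)}\max_j\big\langle|K^{(e)}_j-\tilde K^{(e)}_j|(s)\big\rangle\,ds .
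\end{aligned}\tag{28}
$$

*(b) For given inputs, with probability one, the image at time $t$ of every bounded set of initial states has diameter $O(e^{-\lambda t})$.*

*(c) If the ensemble is homogeneous and $\beta_I=0$, then with probability one, for all initial states, $\max_{i,j}|u_i(t)-u_j(t)|=O(e^{-\lambda t})$.*

*The implied constants in (b) and (c) are random, and may depend on the ensemble and the initial states.*

*Proof.* Fix $\lambda_1\in(\lambda,g_L)$ and apply Proposition 1 with $\lambda_1$. Its weights serve for $\lambda$ as well. Choose $\beta_*\ge2/\eta$ large enough for that proposition, so that Eq. (27) implies $A\le\eta\beta/2$.

For (a), interpolate linearly between the two initial states and between the two inputs, with a parameter $p\in[0,1]$. The derivative in $p$ solves Eq. (10) with $\sigma=0$. Apply Lemma 1(a) and Eq. (14), and integrate over $p$.

Part (b) is proved in Appendix A. In case (c), a solution with $u_1(0)=\dots=u_N(0)$ remains synchronous by uniqueness. By (b), every other solution approaches it. ∎

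**Coupling-strength dependence**

The linear dependence on $A$ in Eq. (27) is of the optimal order for the estimate (28). Precisely, *for any given $C$ and $\lambda>0$, Eq. (28) fails for some two-neuron ensemble once $A/(1+\beta)$ is large enough.*

To see this, take $K^{(e)}_i=K=A/3$ and $w_{12}=w_{21}=-2K$. Start from $v_1=-v_2=V:=K/(2g_M)$. Let $\tilde u$ start with the two potentials exchanged and the same gates.

For large $K$, we have $J+I_1\ge K/2$ and $J+I_2\le-K/2$ as long as $v_1,-v_2\ge V/2$. By Eqs. (5) and (6), this situation persists up to time $T$ if $\beta\max_i\sup_{[0,T]}|W_i|<V/4$. The mirror statement holds for $\tilde u$. For fixed $T$ and large $A/(1+\beta)$, this event has probability at least $1/2$. Hence $\langle|v_1-\tilde v_1|(T)\rangle\ge V/2$, which contradicts Eq. (28) if $Ce^{-\lambda T}<1/4$.

**Ensemble-size dependence**

Since Eq. (28) does not involve $N$, the classical coupling argument [16] gives a mean-field limit that is valid for all times.

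**Corollary.** *Let $N\ge2$, $w_{ij}=w/(N-1)$ for $j\ne i$, and $w_{ii}=0$. Suppose that all neurons have the same deterministic initial state and input $K^{(e)}$, and that $\beta\ge\beta_*(1+\sup|K^{(e)}|+2|w|)$. Then there is a unique $[0,1]$-valued process $U_0$, adapted to $B_0$, such that uncoupled neurons $\bar u_i$ with the same initial state, noise (3) and input $K^{(e)}+wU_0$ satisfy $U_0(t)=\langle G(\bar v_i(t))\mid B_0\rangle$. Moreover,*
$$
\sup_{t\ge0}\,\langle|v_i(t)-\bar v_i(t)|\rangle\le C|w|/\sqrt N .
$$

*Proof.* By Eq. (28), the images of two processes under the map $U_0\mapsto\langle G(\bar v_1)\mid B_0\rangle$ differ in mean at time $t$ by at most $C|w|\int_0^t\langle|U_0-\tilde U_0|\rangle ds$. Picard iteration gives existence and uniqueness.

The $\bar u_i$ solve the coupled equations with the inputs $K^{(e)}+w\varepsilon_i$, where
$$
\varepsilon_i=U_0-\frac1{N-1}\sum_{j\ne i}G(\bar v_j),\qquad|\varepsilon_i|\le1 .
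$$
Conditional independence given $B_0$ yields $\langle|\varepsilon_i|\rangle\le(N-1)^{-1/2}$. Equation (28) completes the proof. ∎

### B. Synchronization ratio

Let $N\ge2$ and $\mu_v=N^{-1}\sum_i\langle v_i\rangle$. The synchronization ratio of Ref. [15] is $S=\zeta_{v,v}/\gamma_{v,v}$, where
$$
\gamma_{v,v}=\frac1N\sum_i\langle(v_i-\mu_v)^2\rangle,\qquad\zeta_{v,v}=\frac1{N(N-1)}\sum_{i\ne j}\langle(v_i-\mu_v)(v_j-\mu_v)\rangle .
$$
We evaluate these averages for the exact process. Expanding the square shows that
$$
1-S=\frac1{2\gamma_{v,v}N(N-1)}\sum_{i\ne j}\langle(v_i-v_j)^2\rangle . \tag{29}
$$

**Theorem 2.** *Consider a homogeneous HH ensemble satisfying Eq. (27), with a deterministic initial state and all $|v_i(0)|\le\beta$. Put $q=\beta_I/\beta$. There are $c,C,C_*>0$, depending only on $\lambda$, $G$ and the HH parameters, such that the following hold for all $i\ne j$.*

*(a) For $t\ge1$,*
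$$
1-S(t)\le C(q+e^{-\lambda t/2}),\qquad\langle|v_i-v_j|\rangle\le C\beta\,(q+e^{-\lambda t/2}).
$$

*(b) If $\beta_I\ge C_*(A+\log\beta)$, then for $t\ge6$,*
$$
1-S(t)\ge cq,\qquad\Pr\big(|v_i(t)-v_j(t)|\ge\beta\big)\ge cq .
$$

*Proof.* We first show that $c\beta^2\le\gamma_{v,v}\le C\beta^2$ for $t\ge1$. The upper bound follows from Eq. (7). For $\tau\le1$, Eqs. (1) and (7) show that the covariance of $v_i(t)$ with $W_i(t)-W_i(t-\tau)$ is at least $\beta(\tau-C\tau^{3/2})$. A small fixed $\tau$ and the Cauchy–Schwarz inequality give the lower bound.

For (a), introduce a further independent Brownian motion $B'$. For $p\in[0,1]$, replace $B_j$ in Eq. (3) by
$$
\cos(\pi p/2)\,B_j+\sin(\pi p/2)\,B'\qquad(j\ge1),
$$
and replace $u_j(0)$ by $(1-p)u_j(0)+p\,u_1(0)$. At $p=1$ all neurons have the same potential $v^*$.

The derivative in $p$ solves Eq. (10) with $\delta K=0$, $\sigma=\pi\beta_I/2$ and
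$$
W_j^\perp=-\sin(\pi p/2)\,B_j+\cos(\pi p/2)\,B' .
$$
This has zero covariation with the noise driving neuron $j$ at the same $p$. Also $\mathcal N_j(0)\le C\beta$. Lemma 1(b), integrated over $p$, gives
$$
\big\langle|v_i-v^*|\big\rangle+\beta^{-1}\big\langle\,\big|\,v_i|v_i|-v^*|v^*|\,\big|\,\big\rangle\le C\beta\,(q+e^{-\lambda t/2}).
$$
Since $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a$ and $b$, the triangle inequality and Eq. (29) prove (a).

The probability bound in (b) is proved in Appendix B. With Eq. (29), it implies the bound on $1-S$. ∎

For fixed $A$ and $q>0$, both parts apply when $\beta$ is large. In terms of the input correlation $c_{\rm in}=(\beta_C/\beta)^2$, the long-time law is then
$$
c\sqrt{1-c_{\rm in}}\le1-S\le C\sqrt{1-c_{\rm in}},
$$
uniformly in $N$. Singular behavior near $c_{\rm in}=1$ is known for spike correlations in threshold models [17]. Here it occurs for the potential itself, in a model with smooth equations.

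## V. CONCLUSION AND DISCUSSION

For HH ensembles with $\beta\ge\beta_*(1+A)$, we have obtained the following results.

(i) The response to a frozen noise path forgets its initial state at an exponential rate, for any size and wiring.

(ii) In a homogeneous ensemble, purely common noise produces complete synchronization from every initial state.

(iii) In a homogeneous ensemble, independent noise with $\beta_I\ge C_*(A+\log\beta)$ leaves a long-time deficit $1-S$ of order $\beta_I/\beta$.

Items (ii) and (iii) establish, at strong noise, the opposite roles of common and independent noises found in Ref. [15]. They also show that the DMA formula, which was derived for weak noise, does not extend to this regime. By Theorem 2, the mean distance between two potentials is of order $\beta_I$, yet they differ by the full amount $\beta$ with probability of order $q$. These rare separations alone account for the order of $1-S$. They also give
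$$
\frac{\langle(v_i-v_j)^4\rangle}{\langle(v_i-v_j)^2\rangle^2}\ge\frac cq
$$
at long times, so a Gaussian decoupling cannot describe the difference when $q$ is small.

Our constants involve $e^{g_{\rm Na}}$ and have not been optimized. The theorems thus concern the HH equations at potentials far outside the physiological range. The true threshold for reliability remains open, as does the exact order of $1-S$ when $\beta_I\to0$ at fixed $\beta$.

## APPENDIX A: SIMULTANEOUS CONVERGENCE OF ALL INITIAL STATES

We prove Theorem 1(b). The scheme, which combines local stability with a noise path that shrinks large sets, follows Ref. [7]. In this Appendix constants may depend on the ensemble and on the indicated bounds on initial states. We write $|v|=\max_i|v_i|$.

**Local stability**

*For each $M'$ there is $\rho>0$ with the following property. Start a solution $u$ at any fixed time with $|v|\le M'$. With conditional probability at least $1/2$, all solutions starting within distance $\rho$ approach $u$ uniformly as $O(e^{-\lambda t})$.*

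Call the starting time 0. Let $\Phi(t,s)$ be the propagator of Eq. (10) along $u$, with $\sigma=\delta K=0$. Lemma 1(a) with the rate $\lambda_1$, together with Eqs. (7) and (14), gives
$$
\langle|\Phi(t,s)|\rangle\le Ce^{-\lambda_1(t-s)} .
$$
Fix $0<\varepsilon<\min(\lambda_1-\lambda,\lambda/2)$. Then
$$
Z_0=\int_0^\infty e^{(\lambda+\varepsilon)t}|\Phi(t,0)|\,dt,\qquad Z_1=\iint_{0<s<t}e^{(\lambda+\varepsilon)t+(\varepsilon-2\lambda)s}|\Phi(t,s)|\,ds\,dt
$$
have bounded means.

Within distance 1 of $u(t)$, the first two derivatives of the drift are bounded by $Ce^{|v(t)|}$. Equations (5)–(7) give $\langle\sup_{[n,n+1]}|v|^2\rangle\le C$. By Chebyshev's inequality summed over $n$, and Markov's inequality, the following event has probability at least $1/2$ for a suitable $C$: these derivatives are at most $Ce^{\varepsilon t}$ for all $t$, and $Z_0+Z_1\le C$.

On this event, let $\Delta$ be the difference between another solution and $u$, and put $\Delta^*(t)=\sup_{s\le t}e^{\lambda s}|\Delta(s)|$. While $\Delta^*\le1$, the Lipschitz bound and variation of constants give
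$$
\Delta^*(t)\le|\Delta(0)|+C\int_0^te^{(\lambda+\varepsilon)s}|\Delta(s)|\,ds\le(1+CZ_0)|\Delta(0)|+CZ_1\Delta^*(t)^2 .
$$
By continuity, $\Delta^*(t)\le C|\Delta(0)|$ for all $t$ if $|\Delta(0)|\le\rho$ and $\rho$ is small.

**Collapse of a large set**

*For each $M$ there is $M'$ such that, for every $\rho>0$, some noise event of positive probability on some interval $[0,T]$ maps $\{|v|\le M\}$ to a subset of $\{|v|\le M'\}$ of diameter at most $\rho$, whatever the inputs obeying Eq. (4).*

Take the event that $|\beta W_i(t)+Dt|\le1$ for all $i$ and $t\le T$, with $D$ large. The constants $c,C$ below do not depend on $D$ or $T$.

Equations (5) and (6) give $-CD\le v_i\le-cD$ for $t\ge1$. By Eq. (12), $m_i,n_i\le Ce^{-cD}$ for $t\ge2$, so $|(g-g_L)v_i|\le1$. Consequently $|v_i+D/g_L|\le C$ after some time $T_1(D)$.

On this range of potentials, each of $b_m,b_n,a_h$ is at least $ce^{cD}$ and varies by a bounded factor. The rates $a_m,a_n,b_h$ and their derivatives are at most $Ce^{-cD}$. By Eq. (2), the products $b_mm$, $b_nn$ and $a_h(1-h)$ are then at most $Ce^{-cD}$ for $t\ge T_1+1$. From that time on,
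$$
s_x+G'\le Ce^{-cD},\qquad r_x\ge ce^{cD},\qquad|\partial_xF|\le CD .
$$
For large $D$, Eq. (10) shows that $\sum_i(|\delta v_i|+\sum_x|\delta x_i|)$ decays at rate at least $g_L/2$. Its growth before time $T_1+1$ is bounded by a constant depending on $D$. Since $\{|v|\le M\}$ is convex, a large $T$ proves the claim, with $M'=CD$.

**Completion of the proof**

Fix a bounded set $\mathcal B$ of initial states. Integration by parts in Eq. (5) gives
$$
\sup_{\mathcal B}|v_i(t)|\le C+\beta e^{-g_Lt}|W_i(t)|+\beta g_M\int_0^te^{-g_L(t-s)}|W_i(t)-W_i(s)|\,ds .
$$
The right side has bounded mean. By Fatou's lemma, $\liminf_n\sup_{\mathcal B}|v(n)|<\infty$ almost surely.

Let $\mathcal A$ be the event that the image of $\mathcal B$ has diameter $O(e^{-\lambda t})$. The two preceding steps show that $\Pr(\mathcal A\mid\mathcal F_n)\ge c(M)>0$ whenever $\sup_{\mathcal B}|v(n)|\le M$. Lévy's zero–one law states that $\Pr(\mathcal A\mid\mathcal F_n)\to\mathbf 1_{\mathcal A}$ almost surely. Hence $\Pr(\mathcal A)=1$. A countable exhaustion by bounded sets finishes the proof. ∎

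## APPENDIX B: PROBABILITY OF A LARGE SEPARATION

We prove the probability bound of Theorem 2(b) by arranging that the gate $h$ is reset in one neuron and not in the other. Put $X_i=v_i/\beta$, and shift time so that the observation time is 6. By Eq. (7), $\langle X_i(0)^2\rangle\le C$. We use two tools.

**Tubes**

Fix a piecewise linear path on a finite interval, starting at 0, and a positive width. After any stopping time, the increments of both $W_i$ and $W_j$ stay within that width of the path with probability at least $c$, uniformly in $q$. Indeed, given $B_0$ they are independent and identically distributed, so Jensen's inequality bounds the probability below by the square of that for one Brownian motion. Equations (5) and (6) control the potentials on such an event.

**Linear comparison**

From a time $s$, define
$$
dY_i=-g_i^*Y_i\,dt+dW_i,\qquad Y_i(s)=X_i(s),\qquad g_i^*(t)=g_L+g_{\rm K}+g_{\rm Na}h_i(s)e^{-(t-s)} .
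$$
Suppose that $60\log\beta\le v_i\le\beta^2$ on $[s,t]\subset[0,6]$. Equations (12) and (13) give
$$
|h_i(t)-h_i(s)e^{-(t-s)}|\le C\beta^{-3}, \tag{B1}
$$
and, for $x=m,n$,
$$
\int_s^tv_i(1-x_i)\,dr\le C\int_s^ta_x(1-x_i)\,dr=C\Big[x_i(t)-x_i(s)+\int_s^tb_xx_i\,dr\Big]\le C .
$$
Thus $\int_s^t|g-g_i^*|v_i\,dr\le C$, and $|X_i-Y_i|\le C_4(1+A)/\beta$. We take $C_4\ge1+\sup|J|$ and set
$$
z=\frac2\beta\big[C_4(1+A)+60\log\beta\big].
$$
Call neuron $i$ *regular* as long as $z\le Y_i\le\beta/2$. By continuity, a regular neuron satisfies the assumed bounds on $v_i$. It therefore obeys Eq. (B1) and $|X_i-Y_i|\le z/2$. At all times $|J+I_i|/\beta\le z$.

The hypothesis of Theorem 2(b) gives $z/q\le C/C_*$. We choose $C_*$ last, so that $z/q$ and $1/\beta$ are as small as the following steps require.

**Step 1: A gap of order $q$**

With probability at least $1/2$, both $|X_i(0)|$ and $|X_j(0)|$ are bounded by a constant. A tube of large positive slope then gives $X_i(1),X_j(1)\in[1,M]$ with probability at least $c$, for a constant $M$. On this event, condition on $\mathcal F_1$ and start $Y_i,Y_j$ at time 1.

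Let $\tau_i,\tau_j$ be their hitting times of $z$, and let $\tau=\min(\tau_i,\tau_j)$. Use a narrow tube that is flat on $[1,2]$ and falls steeply on $[2,3]$. It shows that, with probability at least some $c_0>0$, we have $\tau\in[2,3]$ and $Y_i,Y_j\le M+1$ up to $\tau$.

The correlation of $W_i$ and $W_j$ is $1-q^2$. Given $W_j$, the time $\tau_j$ is fixed, and $Y_i(t)$ is Gaussian with variance at least $cq^2$ for $t\in[2,3]$. Therefore
$$
\Pr\big(\tau_j\in[2,3],\ |Y_i(\tau_j)|\le c_1q\big)\le Cc_1\le c_0/4
$$
for a small constant $c_1\le1$. The same holds with $i$ and $j$ exchanged.

Hence, with probability at least $c_0/2$, both neurons are regular up to $\tau\in[2,3]$ and, after relabeling at time $\tau$,
$$
Y_j(\tau)=z,\qquad c_1q\le Y_i(\tau)\le M+1 .
$$

**Step 2: Resetting one neuron**

Let $b=c_2q$ with $c_2\le c_1/40$ and $g_Mc_2^2\le1/2$, and put $\tau'=\tau+b^2$. On $[\tau,\tau']$ use the tube of slope $-8/b$ and width $b/4$. By Brownian scaling, its probability is at least $c$.

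All damping factors on this interval lie in $[1/2,1]$. So $c_1q/4\le Y_i\le M+2$ throughout, while $|X_j|\le C$. During the second half of the interval,
$$
X_j\le3z-2b+b/2\le-b .
$$
Thus $a_h(v_j)\ge c\beta^3$ for a time $b^2/2\ge\beta^{-2}/2$, which forces $h_j(\tau')\ge0.9$.

Since $dh/dt\ge-h$ always, and by Eq. (B1), we obtain
$$
h_j(t)-h_i(t)\ge0.9e^{-(t-2)}-e^{-(t-1)}-C\beta^{-3}\ge c \tag{B2}
$$
for $\tau'\le t\le6$, as long as neuron $i$ remains regular.

**Step 3: Escape of the other neuron**

Given $\mathcal F_{\tau'}$, the process $Y_i(t)\exp(\int_{\tau'}^tg_i^*\,dr)$ on $[\tau',5]$ is a Brownian motion with a deterministic clock. Its total clock time lies between two positive constants, and it starts in $[c_1q/4,\,M+2]$.

The heat kernel of an interval with absorbing ends vanishes only linearly at the boundary. Hence, with probability at least $cq$, this process stays in $(c_1q/8,\,M+4)$ and ends in $[1,2]$. On that event neuron $i$ stays regular, $c\le Y_i(5)\le2$, and the increments of $W_i$ on $[\tau',5]$ are bounded by a constant.

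Since $W_i-W_j=q(B_i-B_j)$, Doob's inequality shows that the increments of $W_i-W_j$ exceed $M_1$ with probability at most $Cq^2/M_1^2$. Take $M_1$ large. Then, with probability still at least $cq$, Eqs. (5) and (6) also give $|X_j(5)|\le C$.

**Step 4: Separation**

On $[5,6]$ use a narrow tube of large constant slope $D$. Neuron $i$ stays regular, so Eq. (B2) persists. At a time $s=5+C/D$, both $X_i$ and $X_j$ lie in $[1,C']$, with $C'$ independent of $D$.

Restart the linear comparison at $s$. Both neurons are then regular up to time 6, and $g_j^*-g_i^*\ge c$ by Eq. (B2). Therefore
$$
Y_i(6)-Y_j(6)\ge D\int_s^6\Big(e^{-\int_r^6g_i^*}-e^{-\int_r^6g_j^*}\Big)dr-C\ge cD-C\ge2
$$
for a suitable $D$. It follows that $|X_i(6)-X_j(6)|\ge1$.

Step 3 has conditional probability at least $cq$, and each other step has conditional probability at least $c$. This proves the bound. ∎

## REFERENCES

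[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] A. L. Hodgkin and A. F. Huxley, J. Physiol. **117**, 500 (1952).

[3] K. Pakdaman and S. Tanabe, Phys. Rev. E **64**, 050902 (2001).

[4] C. Zhou and J. Kurths, Chaos **13**, 401 (2003).

[5] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[6] K. K. Lin, E. Shea-Brown and L.-S. Young, J. Nonlinear Sci. **19**, 497 (2009).

[7] F. Flandoli, B. Gess and M. Scheutzow, *Synchronization by noise*, arXiv:1411.1340.

[8] P. Monmarché, *Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity*, arXiv:2201.07523.

[9] S. Koo, J. G. Lee and H. Shim, *Continuous-time stochastic contraction induced by common white noise*, arXiv:2611.20256.

[10] M. Bossy, J. Fontbona and H. Olivero, *Synchronization of stochastic mean field networks of Hodgkin–Huxley neurons with noisy channels*, arXiv:1803.04379.

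[11] R. Höpfner, Math. Neurosci. Appl. **3**, article 1 (2023).

[12] M. Bossy, O. Faugeras and D. Talay, arXiv:1412.7728.

[13] M. Herda, P. Monmarché and B. Perthame, *Wasserstein contraction for the stochastic Morris–Lecar neuron model*, arXiv:2307.13362.

[14] L. Colombani and P. Le Bris, *Propagation of chaos in mean field networks of FitzHugh–Nagumo neurons*, arXiv:2206.13291.

[15] H. Hasegawa, *Dynamical mean-field theory of noisy spiking neuron ensembles: Application to the Hodgkin–Huxley model*, arXiv:cond-mat/0302502.

[16] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Mathematics **1464** (Springer, 1991).

[17] T. Tchumatchenko, A. Malyshev, T. Geisel, M. Volgushev and F. Wolf, Phys. Rev. Lett. **104**, 058102 (2010).
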